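# Sharp limits of numerical accuracy for regime-switching dam-reservoir control with a moving target range

Claude

*Autonomous unpublished manuscript*

**Abstract**

The finite-horizon dam-reservoir control model of Yoshioka and Yoshioka is analyzed for a target range that moves in time. Residual inflows are omitted, and the discharge costs are convex and time-independent. The numerical accuracy is governed by how long the ends of the range stay near trajectories of extreme discharge. We treat a class of explicit monotone schemes with bounded stencils and time step comparable to the cell length $h$, including the local Lax-Friedrichs scheme. Their error is $O(h^{1/2})$ if the range moves more slowly than the reservoir can follow in every regime. This order is lost when a sinusoidal lower threshold reaches the filling speed of the driest regime, provided that the upper threshold is fixed and the penalty weight exceeds an explicit constant. Every scheme in the class then has exact order $1/6$ at the critical amplitude, and exact order $1/4$ at all but finitely many larger amplitudes. For arbitrary model parameters, we construct smooth thresholds with exact order $1/(2k)$ for each integer $k\ge2$. Finally, no deterministic method that samples the threshold at finitely many times, WENO schemes included, has a convergence rate valid for all smooth thresholds. In these examples the value function is the unique continuous constrained viscosity solution.

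# 1. Introduction

The water volume that a reservoir should hold changes with the season, while the speed at which the volume can be raised is limited by the inflow. During a drought, a rising target can therefore outrun the operator. We study what this does to the computation of the optimal cost.

Yoshioka and Yoshioka [1] modeled a reservoir with a regime-switching inflow and a penalty for leaving a target range, whose ends may vary smoothly in time. The optimality equation is a system of Hamilton-Jacobi equations with a discontinuous source and a state constraint in the sense of Soner [2]. They gave a comparison theorem for the steady equation. On a steady example, they observed first-order convergence of a local Lax-Friedrichs scheme, with and without a weighted essentially non-oscillatory (WENO) reconstruction. They closed by asking for methods of higher order.

The benchmark for monotone schemes is the order $1/2$ of Crandall and Lions [3]. Deckelnick and Elliott [4] extended the error analysis to eikonal equations with a discontinuous source. Festa and Falcone [5] obtained an $L^1$ estimate for degenerate stationary equations. Guerand and Koumaiha [6] proved the orders $1/2$ and $2/5$ for coercive Hamiltonians on a junction. Ostrov [7] allowed moving discontinuity curves, for superlinear Hamiltonians and Lipschitz solutions. The general theory of Barles and Chasseigne [8] relies on controllability across the discontinuities, and Garavello and Soravia [9] studied uniqueness for discontinuous costs when comparison can fail.

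Concerning lower bounds, Tang and Teng [10] and Şabac [11] showed that the order $1/2$ is optimal for monotone schemes for conservation laws. Schlichting and Seis [12] showed that the upwind scheme has no strong rate for rough initial data. We know of no sharp error estimate for a discontinuity curve that is tangent to an extremal trajectory. This happens in the model of [1] with zero terminal data and a sinusoidal threshold.

Our objective is to determine how much accuracy survives such a tangency. Under the standing assumptions of Section 2, and for the monotone schemes of Definition 3, the contributions are as follows.

- The error is at most $C\mu(\sqrt h)$ whenever $\mu(0+)=0$. Here $\mu(r)$ is the longest time that an extremal trajectory spends within distance $r$ of the threshold that it pursues (**Proposition 2**).
- Suppose that $\mu(0+)=0$, that the penalty weight exceeds an explicit constant, and that the speed of a $C^2$ lower threshold reaches the smallest filling speed and then drops below it. Then the error is not $o(h^{1/4})$ (**Proposition 3**). For sinusoids we obtain matching upper and lower bounds, which apply to the parameters of the case study in [1].
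- For all model parameters, each order $1/(2k)$ with an integer $k\ge2$ is the exact order for some smooth threshold (**Proposition 4**).
- For all model parameters, deterministic methods based on finitely many samples, monotone or not, converge arbitrarily slowly on suitable smooth thresholds (**Proposition 5**).

These results concern moving ranges, and do not contradict the steady experiments in [1].

Section 2 sets up the model, and Section 3 studies the value function and the optimal paths. Section 4 proves the error bounds. Section 5 lists what remains open.

# 2. Mathematical model

## 2.1 Water balance dynamics

The regime $\alpha_t$ is a Markov chain on $J=\{0,\dots,I\}$ with switching rates $\lambda_{ij}\ge0$ $(j\ne i)$. The inflows are $Q_0<\dots<Q_I$, and the outflow $q_t$ lies in $[\underline q,\bar q]$. As in [1], we assume $\underline q<Q_0$ and $Q_I<\bar q$. As in the computations there, we omit rainfall and evaporation. The volume then obeys $\dot V_t=u_t$, where $u_t=Q_{\alpha_t}-q_t$. In regime $i$,

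$$u_t\in[c_i^-,c_i^+],\qquad c_i^-=Q_i-\bar q<0<c_i^+=Q_i-\underline q .$$

Controls are progressively measurable and keep $V_t$ in $\Omega=[0,\bar V]$. We write $c=c_0^+$ for the filling speed of the driest regime, and $M=\max_i|c_i^\pm|$.

## 2.2 Objective function and the optimality equation

Fix $T<\infty$, a discount rate $\delta\ge0$ and a weight $y>0$. The discharge costs $f_i:[c_i^-,c_i^+]\to[0,\infty)$ are convex and $L$-Lipschitz, with $L>0$. This covers the costs in [1] when their target and threshold discharges depend only on the regime.

The volume thresholds $a,b$ are Lipschitz on $[0,T]$, and we assume $0<a(t)<v_c<b(t)<\bar V$ for a constant $v_c$. The penalty $g(t,v)=y\chi_{\{v\notin[a(t),b(t)]\}}$ is lower semicontinuous, and $g^*$ denotes its upper semicontinuous envelope. The value function is

$$\Phi_i(t,v)=\inf_u\mathbb E_{t,v,i}\int_t^Te^{-\delta(s-t)}\{f_{\alpha_s}(u_s)+g(s,V_s)\}\,ds. \tag{1}$$

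Set $\lambda_i=\sum_{j\ne i}\lambda_{ij}$, $\kappa_i=\delta+\lambda_i$, $\kappa=\kappa_0$ and $H_i(p)=\max_{c_i^-\le u\le c_i^+}\{-up-f_i(u)\}$. The optimality equation is

$$-\partial_t\Phi_i+\kappa_i\Phi_i+H_i(\partial_v\Phi_i)-\sum_{j\ne i}\lambda_{ij}\Phi_j=g,\qquad \Phi_i(T,\cdot)=0. \tag{2}$$

A *path in regime $i$* is a Lipschitz function $\gamma$ with values in $\Omega$ and $c_i^-\le\dot\gamma\le c_i^+$. We use the standard dynamic programming principle for piecewise deterministic processes [13, 14]. For $t\le t'\le T$, it states that

$$\Phi_i(t,v)=\min_{\gamma(t)=v}\Big\{\int_t^{t'}e^{-\kappa_i(s-t)}\Big[f_i(\dot\gamma)+g(s,\gamma)+\sum_{j\ne i}\lambda_{ij}\Phi_j(s,\gamma)\Big]ds+e^{-\kappa_i(t'-t)}\Phi_i(t',\gamma(t'))\Big\}. \tag{3}$$

For $t'=T$ the last term is absent. The right-hand side then defines a contraction on bounded lower semicontinuous functions, with ratio $\pi_T=1-\exp(-T\max_i\lambda_i)<1$ and fixed point $\Phi$. Minima exist by compactness, convexity of $f_i$ and lower semicontinuity. A minimizer is called *optimal* on $[t,t']$. Its restrictions to subintervals are again optimal.

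Below, $C$ denotes positive constants that may depend on the model data and on the fixed constants of a scheme, but not on $h$ or on the small lengths $r,\rho$.

# 3. Mathematical analysis

## 3.1 Constrained viscosity solutions

***Definition 1***

*A continuous $\Psi=(\Psi_i)$ with $\Psi(T,\cdot)=0$ is a constrained viscosity solution if it is a viscosity sub-solution of (2) in $[0,T)\times(0,\bar V)$ with source $g^*$, and a viscosity super-solution in $[0,T)\times\Omega$ with source $g$.*

With $|\cdot|$ denoting Lebesgue measure, define the *contact modulus*

$$\mu(r)=\sup_{i\in J,\ z\in\mathbb R}\max\Big\{\big|\{t:|a(t)-c_i^+t-z|\le r\}\big|,\ \big|\{t:|b(t)-c_i^-t-z|\le r\}\big|\Big\},$$

where $t$ ranges over $[0,T]$. Covering an interval by shorter ones gives $\mu(nr)\le n\mu(r)$ for $n\in\mathbb N$, and $r\le C\mu(r)$ for bounded $r$. We use three further facts.

- By compactness, $\mu(0+)=0$ if all level sets of $a-c_i^+t$ and $b-c_i^-t$ are null.
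- If $\operatorname{ess\,sup}a'<c$ and $\operatorname{ess\,inf}b'>c_I^-$, then $\mu(r)\le Cr$.
- Let $b$ be constant and $a$ smooth. Suppose that, for each $i$ and $t$, some derivative of $a-c_i^+t$ of order between $1$ and $k$ is nonzero. Then $\mu(r)\le Cr^{1/k}$.

The last fact follows from a finite covering and the classical sublevel estimate [19]: if $|\varphi^{(n)}|\ge1$ on an interval, then $|\varphi|\le r$ on a subset of measure at most $C_nr^{1/n}$.

***Proposition 1***

*We have $|\Phi_i(t,v)-\Phi_i(s,w)|\le C\mu(|t-s|+|v-w|)$. If $\mu(0+)=0$, then $\Phi$ is a constrained viscosity solution.*

**(Proof of Proposition 1)**

Let $S$ be the supremum of $|\Phi_i(t,v)-\Phi_i(t,w)|$ over $i$, $t$ and $|v-w|\le r$. Let $\gamma$ be optimal on $[t,T]$ from $v$.

For $v-r\le w<v$, set $\tilde\gamma(s)=\min\{\gamma(s),w+c_i^+(s-t)\}$. The gap $\gamma-\tilde\gamma$ is nonincreasing and lies in $[0,r]$, so the discharge costs differ by at most $Lr$. The penalty of $\tilde\gamma$ is larger only when $\tilde\gamma<a\le\gamma$. At such times the line $w+c_i^+(s-t)$ is within $r$ of $a$. Hence (3) gives

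$$\Phi_i(t,w)-\Phi_i(t,v)\le Lr+y\mu(r)+\pi_TS.$$

For $v<w\le v+r$, use $\max\{\gamma(s),w+c_i^-(s-t)\}$ and $b$ instead. Thus $S\le C\mu(r)$. By (3), $|\Phi_i(t,v)-\Phi_i(t+r,\gamma(t+r))|\le Cr$, which gives the estimate in time.

If $\mu(0+)=0$, then $\Phi$ is continuous. Insert a test function in (3) and let $t'\downarrow t$. Constant velocities, which are admissible at interior points, give the sub-solution inequality. An optimal path gives the super-solution inequality, since $f_i(u)+up\ge-H_i(p)$ and $g$ is lower semicontinuous. □

## 3.2 The effect of storing more water

Set $L_0=\max_i\max\{-f_i'(0+),0\}$, so that $0\le L_0\le L$.

***Lemma 1***

*If $0\le v\le w\le v_c$, then*

$$\Phi_i(t,w)\le\Phi_i(t,v)+L_0(w-v). \tag{4}$$

*Let $\gamma$ be optimal in regime $0$ on $[t,t']$. Let $\tilde\gamma=\gamma+d\le v_c$ be a path in regime $0$ with $d\ge0$. Then*

$$\Phi_0(t,\tilde\gamma(t))-\Phi_0(t,\gamma(t))\le L_0d(t)+\int_t^{t'}e^{-\kappa(s-t)}\big\{f_0(\dot{\tilde\gamma})-f_0(\dot\gamma)+L_0\dot d-y\chi_{\{\gamma<a\le\tilde\gamma\}}\big\}ds. \tag{5}$$

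**(Proof of Lemma 1)**

For (4), it suffices to show that the contraction defined by (3) preserves this inequality. Given a path $\gamma$ from $(t,v)$, set

$$d(s)=\min\Big\{w-v,\ \min_{t\le s'\le s}(v_c-\gamma(s'))_+\Big\},\qquad\tilde\gamma=\gamma+d.$$

Then $\tilde\gamma(t)=w$, $d$ is nonincreasing, and $\tilde\gamma\le v_c$ whenever $d>0$. Thus $g(s,\tilde\gamma)\le g(s,\gamma)$. Almost everywhere on $\{\dot d\ne0\}$ we have $\tilde\gamma=v_c$, and hence $\dot{\tilde\gamma}=0$ and $\dot\gamma=-\dot d>0$. So $\tilde\gamma$ is a path, and convexity gives $f_i(\dot{\tilde\gamma})-f_i(\dot\gamma)\le-L_0\dot d$. If the coupling terms satisfy (4), the total cost increases by at most

$$L_0\int_t^Te^{-\kappa_i(s-t)}(\kappa_id-\dot d)\,ds\le L_0(w-v).$$

For (5), insert $\tilde\gamma$ in (3). By (4), the coupling and terminal terms increase by at most

$$L_0\int_t^{t'}\kappa e^{-\kappa(s-t)}d\,ds+L_0e^{-\kappa(t'-t)}d(t')=L_0d(t)+L_0\int_t^{t'}e^{-\kappa(s-t)}\dot d\,ds.\qquad\square$$

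This gives a test for filling at full speed. Let $\gamma$ be optimal in regime $0$ on $[t,t']$, and assume that $\bar\gamma(s)=\gamma(t)+c(s-t)$ stays below $v_c$. Suppose $\gamma(s_0)<\bar\gamma(s_0)$ for some $s_0$. Apply (5) to $\tilde\gamma=\min\{\gamma+\eta,\bar\gamma\}$. For small $\eta>0$, the gap $d$ increases from $0$ to $\eta$ by time $s_0$ and is then constant. Therefore

$$ye^{-\kappa T}\big|\{s\in[s_0,t']:0<a(s)-\gamma(s)\le\eta\}\big|\le2L\eta\quad\text{for all small }\eta>0. \tag{6}$$

Consequently, if (6) fails, then $\gamma=\bar\gamma$ on $[t,s_0]$.

## 3.3 Critical times

***Definition 2***

*Let $a\in C^2$. A time $t_*\in(0,T)$ is critical if $a'(t_*)=c$ and $a'<c$ on some interval $(t_*,t_*+\tau]$. Set*

$$\ell(t)=a(t_*)+c(t-t_*),\qquad\psi=\ell-a.$$

*For small $r>0$, define $m(r)\in(0,\tau]$ by $\psi(t_*+m(r))=r$. The critical time is active if there are $t_0<t_*$ and $r_0>0$ such that $\ell-r$ is optimal in regime $0$ on $[t_0,t_*+m(r)]$ for all $0<r\le r_0$.*

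Thus $m(r)$ is the time needed to make up a deficit $r$ at full speed. We give two sufficient conditions for a critical time to be active. The first uses the constant

$$y_0=\max_{c_0^-\le u\le c}\{f_0(c)-f_0(u)+L_0(c-u)\}\ge0. \tag{7}$$

It does not depend on the thresholds, the discount rate or the switching rates.

***Lemma 2***

*If $y>y_0$, every critical time is active.*

**(Proof of Lemma 2)**

Choose $\beta\in(0,1)$ with $(1+\beta)y_0<(1-\beta)y$. For small $\tau$, put $t_0=t_*-\beta\tau$, $t'=t_*+\tau$ and $r_0=\psi(t_*+\beta\tau)$. Let $0<r\le r_0$, and let $\gamma$ be optimal on $[t_0,t']$ from $\ell(t_0)-r$. Then $\gamma\le\ell-r$, and $0<\ell-r<v_c$ on this interval.

On $[t_*+\beta\tau,t']$ we have $\ell-r\ge a$. If $\gamma<a$ throughout that interval, then (5) with $\tilde\gamma=\ell-r$ gives

$$0\le(1+\beta)\tau y_0-e^{-2\kappa\tau}(1-\beta)\tau y.$$

This is false for small $\tau$. So $\gamma\ge a$ somewhere in $[t_*+\beta\tau,t']$.

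Now let $t_*\le s_0<t_*+m(r)$. Then $a(s_0)>\gamma(s_0)$, and $(a-\gamma)'\ge-\psi'$. For small $\eta$, the set in (6) thus has measure at least $\eta/\max_{[t_*,t']}\psi'$. Since $\psi'(t_*)=0$, (6) fails once $\tau$ is small, independently of $r$ and $s_0$. Hence $\gamma=\ell-r$ up to $t_*+m(r)$. □

The second condition works for every $y>0$. Fix $(t_*,v_*)\in(0,T)\times(0,v_c)$ and an integer $N$ with $Nye^{-\kappa T}>10LM$. Put $\ell(t)=v_*+c(t-t_*)$ and $s_n=t_*+4^n\tau$. We call $a$ a *zigzag* if

$$|a'|\le4M,\qquad(-1)^n\big(a(s_n)-v_*\big)\ge2M4^n\tau\quad(0\le n\le N). \tag{8}$$

These requirements are compatible, because equality at the $s_n$ needs only the slopes $\pm10M/3$. The geometric growth is borrowed from the linear search problem [15]. Khanin, Khmelev and Sobolevskii [16] used a different moving step potential to drive minimizers to high speeds.

***Lemma 3***

*Let $\tau$ be sufficiently small. For every zigzag $a$ and every $0\le r\le M\tau/4$, the line $\ell-r$ is optimal in regime $0$ on $[t_*-\tau/4,t_*+\tau]$.*

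**(Proof of Lemma 3)**

Take $\tau$ so small that $[t_*-\tau/4,s_N]\subset(0,T)$ and all these lines stay in $(0,v_c)$ there. Let $\gamma$ be optimal on that interval and start on $\ell-r$. Then $|\gamma(t_*)-v_*|\le3M\tau/4$, so $|\gamma(s_n)-v_*|<2M4^n\tau$.

The $5M$-Lipschitz function $a-\gamma$ therefore has strictly alternating signs at $s_0,\dots,s_N$. For small $\eta$, the set in (6) has measure at least $N\eta/(5M)$. By the choice of $N$, (6) fails, and so $\gamma=\ell-r$ up to $s_0$. □

# 4. Numerical analysis

## 4.1 Discretization

For each large integer $K$, let $h=\bar V/K$, with nodes $0,h,\dots,\bar V$. The time levels are $t^l=l\Delta t$, where $T/\Delta t\in\mathbb N$ and

$$\theta_0h\le M\Delta t\le\theta_1h\qquad\text{for fixed }0<\theta_0<\theta_1<1.$$

Starting from $U=0$ at time $T$, we consider schemes of the form

$$U_i^l(v)=(\mathcal T_iU_i^{l+1})(v)+\Delta t\Big\{g(t^l,v)+\sum_{j\ne i}\lambda_{ij}U_j^{l+1}(v)\Big\}. \tag{9}$$

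The error $E(h)$ is the maximum of $|U_i^l(v)-\Phi_i(t^l,v)|$ over regimes, time levels and nodes. We write $E(h)\asymp h^\sigma$ if $C^{-1}h^\sigma\le E(h)\le Ch^\sigma$ for all small $h$.

***Definition 3***

*The scheme is called monotone if there is an integer $R\ge1$ such that the following holds for small $h$. Let $v$ be a node, $U$ a grid function, and $\Lambda$ an affine function with slope $p$.*

*(M1) If $U\ge\Lambda$ at all nodes within $Rh$ of $v$, then $\mathcal T_iU(v)\ge(1-\kappa_i\Delta t)\Lambda(v)-\Delta tH_i(p)$.*

*(M2) The same holds with both inequalities reversed. For $v<Rh$ this is required only if $p\le-L$, and for $v>\bar V-Rh$ only if $p\ge L$.*

Only comparison with affine functions is required. At interior nodes this follows from the usual monotonicity and consistency.

The local Lax-Friedrichs scheme of [1], without reconstruction and with the usual sign of the viscosity term, satisfies Definition 3 with $R=1$. At interior nodes it is $\mathcal T_iU=(1-\kappa_i\Delta t)U-\Delta t\hat H_i(p^-,p^+)$, where $p^\pm$ are the one-sided difference quotients and

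$$\hat H_i(p^-,p^+)=H_i\Big(\frac{p^-+p^+}2\Big)-\frac{D}2(p^+-p^-).$$

Here $D\le M$ is the Lipschitz constant of $H_i$ between $p^-$ and $p^+$. The function $\hat H_i$ is nondecreasing in $p^-$ and nonincreasing in $p^+$ [17]. If $U\le\Lambda$ and $d=\Lambda(v)-U(v)$, then

$$\hat H_i(p^-,p^+)\ge\hat H_i(p-d/h,p+d/h)\ge H_i(p)-Md/h.$$

This gives (M2), because $\Delta t(\kappa_i+M/h)\le1$ for small $h$. The proof of (M1) is symmetric.

At $v=0$ the scheme replaces $-\hat H_i$ by $\min_{0\le u\le c_i^+}\{up^++f_i(u)\}$. The resulting update preserves order. This minimum is at least $-H_i(p^+)$, with equality when $p^+\le-L$. The node $\bar V$ is analogous.

## 4.2 Upper error bound

***Proposition 2***

*Assume $\mu(0+)=0$. Then $\Phi$ is the only constrained viscosity solution, and every monotone scheme satisfies $E(h)\le C\mu(\sqrt h)$. In particular, $E(h)\le C\sqrt h$ if $\operatorname{ess\,sup}a'<c$ and $\operatorname{ess\,inf}b'>c_I^-$.*

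The proof follows the method of [3]. A single dilation provides both the inward shift of [2] and the shift across a discontinuity used in [4, 18].

**(Proof of Proposition 2)**

Let $\Psi$ be any constrained viscosity solution, and let $\omega$ be its modulus of continuity. Set $\epsilon=\sqrt h$ and $\eta=\omega(\epsilon)+\epsilon$. Subadditivity gives $\omega(\xi)\le\eta(1+\xi/\epsilon)$. We prove $|U-\Psi|\le C\eta$ on the grid. This implies uniqueness, and Proposition 1 then gives the error bound.

*Step 1: times near $T$.* By (M1), $U\ge0$. Apply (M2) to $\Lambda(v')=\max U^{l+1}+LRh\pm L(v'-v)$, with the sign permitted at $v$. This gives $\max U^l\le\max U^{l+1}+C\Delta t$. Hence $|U-\Psi|\le C\eta$ when $T-t^l\le4\epsilon$.

*Step 2: regularization.* For a large constant $K_0$, set $X_\pm(v)=v\pm K_0\epsilon(v-v_c)$ and

$$\Psi_i^\pm(t,v)=\pm\min_{(s,w)\in[0,T]\times\Omega}\Big\{\pm\Psi_i(s,w)+\frac\eta{\epsilon^2}\big(|t-s|^2+|X_\pm(v)-w|^2\big)\Big\}.$$

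Let $(s,w)$ be a minimizer, $\hat v$ the projection of $X_\pm(v)$ onto $\Omega$, and $\xi=|(s,w)-(t,\hat v)|$. Comparison with $(t,\hat v)$ gives $\xi^2/\epsilon^2\le1+\xi/\epsilon$. Thus $\xi\le2\epsilon$ and $|\Psi^\pm-\Psi|\le C\eta$. Put

$$p_0=\pm2\eta\epsilon^{-2}(t-s),\qquad p=\pm2\eta\epsilon^{-2}(X_\pm(v)-w).$$

Then $|p_0|+|p|\le C\eta/\epsilon$. Keeping $(s,w)$ as a competitor shows that, for $|v'-v|\le Rh$,

$$\pm\big\{\Psi_i^\pm(t+\Delta t,v')-\Psi_i^\pm(t,v)-p_0\Delta t-(1\pm K_0\epsilon)p(v'-v)\big\}\le C\eta\Delta t. \tag{10}$$

The thresholds are Lipschitz and stay away from $0$, $v_c$ and $\bar V$. For $K_0$ large and then $h$ small, the bound $\xi\le2\epsilon$ therefore has the following consequences.

- For the sign $-$, the point $w$ is interior, and $v\in[a(t),b(t)]$ implies $a(s)<w<b(s)$. Thus $g^*(s,w)\le g(t,v)$.
- For the sign $+$, $v\notin[a(t),b(t)]$ implies $w\notin[a(s),b(s)]$. Thus $g(s,w)\ge g(t,v)$.
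- For the sign $+$ and $v<Rh$, we have $X_+(v)\le-K_0\epsilon v_c/2$, so $p\le-K_0v_c\le-L$. Similarly, $p\ge L$ if $v>\bar V-Rh$.

If $t\le T-3\epsilon$, then $s<T$, and Definition 1 yields

$$\pm\Big\{p_0-\kappa_i\Psi_i(s,w)-H_i(p)+\sum_{j\ne i}\lambda_{ij}\Psi_j(s,w)+g(t,v)\Big\}\le0. \tag{11}$$

*Step 3: induction.* Let $e_l^\pm$ be the maximum over regimes and nodes of the positive part of $\pm(U_i^l-\Psi_i^\pm(t^l,\cdot))$. Take $t=t^l\le T-3\epsilon$. Inequality (10), shifted by $e_{l+1}^\pm$, gives an affine bound for $U_i^{l+1}$ near $v$. Apply (M2) for the sign $+$ and (M1) for the sign $-$.

Replacing $H_i((1\pm K_0\epsilon)p)$ by $H_i(p)$ costs $C\eta\Delta t$. So does replacing $\Psi_j^\pm$ by $\Psi_j(s,w)$ in the zeroth-order terms. Then (9) and (11) give

$$e_l^\pm\le(1-\delta\Delta t)e_{l+1}^\pm+C\eta\Delta t.$$

Together with Step 1, this proves $e_l^\pm\le C\eta$. □

## 4.3 Lower error bound

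***Proposition 3***

*Assume $a\in C^2$ and $\mu(0+)=0$. Let $t_*$ be an active critical time; by Lemma 2, any critical time qualifies if $y>y_0$. Then the following hold for every monotone scheme.*

*(a) $\limsup_{h\to0}h^{-1/4}E(h)>0$.*

*(b) If $k\ge2$, $\psi(t_*+s)\le Cs^k$ for small $s>0$, and $\mu(r)\le Cr^{1/k}$, then $E(h)\asymp h^{1/(2k)}$.*

The value function carries a concave profile backward in time along $\ell$. We show that every monotone scheme flattens this profile, and that regime switching cannot restore it.

Since $\mu(0+)=0$, we can choose $t_0<t_1<t_2<t_3<t_*$ such that $\ell\ne a$ throughout $[t_1,t_3]$. Near this part of $\ell$ we may assume that $0<v<v_c$ and that $g$ equals a constant $g_0$. Define

$$W(r)=\Phi_0(t_2,\ell(t_2)-r)-\Phi_0(t_2,\ell(t_2)),\qquad G(\rho)=W(\rho)-\tfrac12W(2\rho).$$

On $[t_*,t_*+m(r))$ we have $\ell-r<a\le\ell$. Hence (5) with $\gamma=\ell-r$ and $d=r$, together with Proposition 1, gives

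$$ye^{-\kappa T}m(r)-Lr\le W(r)\le C\mu(r)\qquad\text{for small }r>0. \tag{12}$$

***Lemma 4***

*There is $\rho_0>0$ such that, for small $h$ and $\sqrt h\le\rho\le\rho_0$,*

$$G(\rho)\le C\,\frac{\rho^2}h\,\big(E(h)+\rho\big). \tag{13}$$

**(Proof of Lemma 4)**

Write $G=G(\rho)$ and $E=E(h)$, and assume $G>0$. We repeatedly use $h/\rho\le\rho$.

*Step 1: a touching parabola.* Set

$$\Pi(r)=\frac r{2\rho}W(2\rho)+\frac G{2\rho^2}\,r(2\rho-r).$$

The continuous function $W-\Pi$ vanishes at $0$ and $2\rho$, and equals $G/2$ at $\rho$. Its maximum over $[0,2\rho]$ is therefore attained at some $\bar r\in(0,2\rho)$. Put $P=\Pi-\Pi(\bar r)$, and note that $|P'|\le C/\rho$ on $[-\rho,3\rho]$.

Let $R'=R+1$. We call $[-R'h,2\rho]$ the *strip*, and $[-R'h,0]$ and $[2\rho-R'h,2\rho]$ its *edges*. By (4), $W$ on each edge exceeds its value at the right endpoint by at most $Ch$. Thus, on the strip,

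$$W(r)-W(\bar r)\le P(r)+C\rho-\tfrac12G\,\chi_{\{r\text{ in an edge}\}}. \tag{14}$$

If $\bar r$ is in an edge, then $G\le C\rho$ and we are done. Assume that it is not.

*Step 2: the coupling terms.* For small $\rho_0$, the line $\gamma=\ell-\bar r$ is optimal on $[t_1,t_3]$. By (3), $\phi(t)=\Phi_0(t,\gamma(t))$ satisfies

$$\phi'=\kappa\phi-F,\qquad F(t)=f_0(c)+g_0+\sum_{j\ge1}\lambda_{0j}\Phi_j(t,\gamma(t)).$$

In particular, $|\phi'|\le C$.

Let $\sigma=K_1\rho$ for a constant $K_1>1$. Take $s,t\in[t_1,t_2]$ and $v$ with $|s-t|\le\rho$ and $|v-\gamma(t)|\le3\rho$. The segment from $(t,v)$ to $(s+\sigma,\gamma(s+\sigma))$ has slope within $3/(K_1-1)$ of $c$. Since $c_j^-<c<c_j^+$ for $j\ge1$, we can fix $K_1$ so that this segment is a path in every regime $j\ge1$. We then take $\rho_0$ so small that $t_2+\sigma\le t_3$. Using the segment in (3) gives

$$f_0(c)+g_0+\sum_{j\ge1}\lambda_{0j}\Phi_j(t,v)\le F(s+\sigma)+C\rho. \tag{15}$$

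*Step 3: a barrier.* For $t\in[t_1,t_2]$, set

$$B(t,v)=\phi(t+\sigma)+e^{-\kappa(t_2-t)}P(\ell(t)-v).$$

Where $r=\ell(t)-v$ lies in $[-\rho,3\rho]$, it satisfies

$$\partial_tB+c\,\partial_vB=\kappa B-F(t+\sigma),\qquad|\nabla B|\le\frac C\rho,\qquad\partial_v^2B\le-\frac{e^{-\kappa T}G}{\rho^2}. \tag{16}$$

For $r$ in the strip, use the path $\ell-r$ in (3) on $[t,t_2]$. By (15) and the equation for $\phi$,

$$\Phi_0(t,\ell(t)-r)\le\phi(t+\sigma)+e^{-\kappa(t_2-t)}\{W(r)-W(\bar r)\}+C\rho.$$

With (14), this gives

$$\Phi_0\le B+C\rho-\tfrac12e^{-\kappa T}G\,\chi_{\{r\text{ in an edge}\}}. \tag{17}$$

For $t^l\in[t_1,t_2]$, let $e_l$ be the maximum of $U_0^l-B(t^l,\cdot)$ over the nodes for which $r=\ell(t^l)-v$ is in the strip. One of these nodes has $\bar r\le r\le\bar r+h$. At that node, (4) gives $\Phi_0\ge\phi(t^l)-Lh\ge B-C\rho$. Combining this with (17), we obtain

$$|e_l|\le E+C\rho. \tag{18}$$

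If some $e_l$ is attained in an edge, then (17) and (18) give $G\le C(E+\rho)$, which implies (13). Assume that this never happens.

*Step 4: numerical diffusion.* Let $t^l,t^{l+1}\in[t_1,t_2]$, and let $e_l$ be attained at $v$. Since $c\Delta t<h$, all nodes within $Rh$ of $v$ are in the strip at time $t^{l+1}$. Let $\Lambda$ be the affine function that agrees with $B(t^{l+1},\cdot)+e_{l+1}$ at $v$ and $v+h$. By concavity, $U_0^{l+1}\le\Lambda$ at all those nodes. From (M2) and $-H_0(p)\le cp+f_0(c)$,

$$\mathcal T_0U_0^{l+1}(v)\le\Lambda(v+c\Delta t)-\kappa\Delta t\,\Lambda(v)+\Delta tf_0(c).$$

The point $v+c\Delta t$ lies strictly between $v$ and $v+h$. The last inequality in (16) gives

$$\Lambda(v+c\Delta t)\le B(t^{l+1},v+c\Delta t)+e_{l+1}-\frac{e^{-\kappa T}G}{2\rho^2}\,c\Delta t\,(h-c\Delta t).$$

The first two relations in (16) give

$$B(t^{l+1},v+c\Delta t)-\kappa\Delta tB(t^{l+1},v)\le B(t^l,v)-\int_{t^l}^{t^{l+1}}F(s+\sigma)\,ds+C\rho\Delta t.$$

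Insert these three inequalities in (9). Bound the coupling terms using $U_j\le\Phi_j+E$ and (15). By (18) and $h-c\Delta t\ge(1-\theta_1)h$,

$$e_l\le e_{l+1}+\Delta t\Big\{C(E+\rho)-\frac{Gh}{C\rho^2}\Big\}.$$

Summing over the time steps in $[t_1,t_2]$ and using (18) proves (13). □

**(Proof of Proposition 3)**

As in the classical Marchaud inequality, we use the telescoping identity

$$W(r)=2^{-n}W(2^nr)+\sum_{j=0}^{n-1}2^{-j}G(2^jr). \tag{19}$$

(a) Since $a\in C^2$, we have $m(r)\ge\sqrt r/C$. By (12), $W(r)\ge\sqrt r/C$ for small $r$.

Suppose that $E(h)=o(h^{1/4})$. Apply (13) on a grid with $\rho^2/2\le h\le\rho^2$. For each $\xi>0$, we obtain $\rho_\xi>0$ such that $G(\rho)\le\xi\sqrt\rho$ for $\rho\le\rho_\xi$. Choose $n$ with $\rho_\xi/2<2^nr\le\rho_\xi$. Then (19) gives $W(r)\le Cr/\rho_\xi+4\xi\sqrt r$. This contradicts the lower bound when $\xi$ and then $r$ are small.

(b) The upper bound is Proposition 2. By (12), there is $C_1$ with $C_1^{-1}r^{1/k}\le W(r)\le C_1r^{1/k}$ for small $r$. Fix $n$ such that $C_1^2\,2^{-n(1-1/k)}\le1/2$. Take $r=\sqrt h$ in (19) and apply (13) to each of the $n$ terms. We get

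$$\tfrac12C_1^{-1}h^{1/(2k)}\le C\big(E(h)+\sqrt h\big).$$

Since $k\ge2$, the lower bound follows. □

*Remark 1*

The lower bounds use the update rule only in regime $0$, at nodes a fixed distance from the thresholds and the boundary. They therefore persist if the penalty is averaged over cells, or if the scheme is changed in any other way within $O(h)$ of the thresholds.

## 4.4 Application to a seasonal threshold

Let $a(t)=a_0+A\sin\nu t$ with $A,\nu>0$, let $b$ be constant, and assume $T>2\pi/\nu$ and $y>y_0$.

If $A\nu=c$, then $2\pi/\nu$ is critical and Proposition 3(b) applies with $k=3$. If $A\nu>c$, then $\nu^{-1}\arccos(c/(A\nu))$ is critical. If in addition $A\nu$ differs from every $c_i^+$, then $a''\ne0$ wherever $a'=c_i^+$, and Proposition 3(b) applies with $k=2$. Together with Proposition 2, this proves **Table 1**.

**Table 1.** Error of every monotone scheme for a sinusoidal lower threshold, when $y>y_0$.

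| Peak speed of the threshold | Error |
|---|---|
| $A\nu<c$ | $E(h)\le Ch^{1/2}$ |
| $A\nu=c$ | $E(h)\asymp h^{1/6}$ |
| $A\nu>c$ and $A\nu\notin\{c_1^+,\dots,c_I^+\}$ | $E(h)\asymp h^{1/4}$ |

The first Obara Dam example in [1] has $\bar V=6.08\times10^7$ m³, $T=500$ days and $b=0.8\bar V$. With discharges in m³/s, it has $Q_i=5i+2.5$, $\underline q=1$, $y=50$ and

$$f_i(u)=\tfrac12u^2+0.2\,(15-Q_i+u)_+^2.$$

Thus $c=1.5$, $c_1^+=6.5$, $L_0=0$, and $y_0=0.7\,(1.5+25/7)^2\approx18.0<y$.

Replace the fixed lower threshold $0.2\bar V$ by $\bar V\{0.2+0.15\sin(2\pi t/365)\}$, with $t$ in days. Its peak speed is about $1.82$ m³/s, between $c$ and $c_1^+$. The local Lax-Friedrichs scheme therefore has exact asymptotic order $1/4$ for this problem, whatever the switching rates.

## 4.5 Arbitrary parameters and non-monotone methods

We now drop the condition $y>y_0$. Fix any parameters allowed in Section 2, a constant $b$, and a point $(t_*,v_*)\in(0,T)\times(0,v_c)$. By taking $\tau$ small, the thresholds constructed below can be made uniformly as close to $v_*$ as desired, and equal to $v_*$ outside an arbitrarily short time interval.

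***Proposition 4***

*For each integer $k\ge2$, there is $a\in C^\infty$ with $\mu(0+)=0$ such that every monotone scheme satisfies $E(h)\asymp h^{1/(2k)}$.*

**(Proof of Proposition 4)**

Set $a(t)=\ell(t)-(t-t_*)^k$ on a neighborhood of $t_*$ that is small compared with $\tau$. Continue it by a polygon that satisfies (8) strictly, has no slope equal to any $c_i^+$, and equals $v_*$ outside $[t_*-\tau,s_{N+1}]$. Round the corners smoothly, so that $a'$ crosses the levels $c_i^+$ transversally there.

Then $\mu(r)\le Cr^{1/k}$. The time $t_*$ is critical, and it is active by Lemma 3. Proposition 3(b) applies. □

A *sampling method* is a sequence $(\mathcal A_K)$ of deterministic algorithms that know all the data except $a$. For each smooth $a$, the algorithm $\mathcal A_K$ chooses finitely many times, possibly adaptively. It learns $a$ and all its derivatives at those times, and returns an approximation $\mathcal A_K(a)$ of $\Phi_0(t_*,v_*)$. Its computing effort is not restricted. Every deterministic scheme that uses $g$ at finitely many time levels is of this kind, including the WENO scheme of [1].

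***Proposition 5***

*For every sampling method and every positive sequence $\varrho_K\to0$, there is $a\in C^\infty$ with $\mu(0+)=0$ such that*

$$|\mathcal A_K(a)-\Phi_0(t_*,v_*)|\ge\varrho_K\qquad\text{for infinitely many }K.$$

The proof is an adversary argument of the kind used in information-based complexity [20]. Arbitrarily slow convergence for smooth coefficients is also known for stochastic differential equations [21].

**(Proof of Proposition 5)**

As in the preceding proof, choose a smooth $a^0$ that satisfies (8) strictly. This time let $a^0=\ell$ on $[t_*,t_*+\tau/4]$, and let $(a^0)'$ take the values $c_i^+$ only finitely often outside this interval. For $n\ge1$, put

$$\vartheta=e^{-\kappa T},\qquad\tau_n=\frac\tau4\Big(\frac\vartheta8\Big)^{n-1},\qquad I_n=[t_*+\tau_{n+1},t_*+\tau_n].$$

Then $|I_n|\ge\tau_n/2$. We construct $a^n$ from $a^{n-1}$ by a change on $I_n$.

Choose $K_n$ larger than all earlier indices, with $\varrho_{K_n}\le y\tau_{n+1}$, and run $\mathcal A_{K_n}$ on $a^{n-1}$. The times sampled in this run and the earlier runs cut $I_n$ into finitely many open intervals. On each such interval $(s,s')$, let $\zeta_n$ be a positive multiple of $\exp\{-1/((t-s)(s'-t))\}$. Let $\zeta_n=0$ elsewhere.

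Choose the multiples so that $\|\zeta_n\|_{C^n}\le2^{-n}\xi$. Here $\xi>0$ is fixed so small that every sum $a^0+\sum\pm\zeta_n$ is a zigzag with values in $(0,v_c)$. If $I\ge1$, we also require its slope to be below $c_1^+$ on $[t_*,t_*+\tau/4]$.

Let $\Phi^\pm$ be the value functions for $a^{n-1}\pm\zeta_n$. By (1), $\Phi_j^+\ge\Phi_j^-$ for all $j$. By Lemma 3, $\ell$ is optimal on $[t_*,t_*+\tau]$ for both problems. Along $\ell$, the two penalties differ by $y$ almost everywhere on $I_n$. Hence (3) gives

$$\Phi_0^+(t_*,v_*)-\Phi_0^-(t_*,v_*)\ge y\vartheta|I_n|\ge4y\tau_{n+1}.$$

One of these two values is at distance at least $2y\tau_{n+1}$ from $\mathcal A_{K_n}(a^{n-1})$. Let $a^n$ be the corresponding threshold.

The sequence $a^n$ converges in $C^\infty$ to a threshold $a$. All level sets of $a-c_i^+t$ are countable, so $\mu(0+)=0$. The difference $a-a^{n-1}$ vanishes to infinite order at the times sampled in the $n$th run. Therefore $\mathcal A_{K_n}(a)=\mathcal A_{K_n}(a^{n-1})$.

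Finally, $a$ and $a^n$ differ only on an interval of length $\tau_{n+1}$. By (1), their value functions differ by at most $y\tau_{n+1}$. The error of $\mathcal A_{K_n}$ on $a$ is thus at least $y\tau_{n+1}\ge\varrho_{K_n}$. □

*Remark 2*

Smoothness of $a$ cannot replace the hypothesis $\mu(0+)=0$ in Proposition 2. For the threshold $a^0$ above, Lemma 3 and (5) give

$$\Phi_0(t_*,v_*-r)-\Phi_0(t_*,v_*)\ge y\vartheta\tau/4-Lr$$

for small $r>0$. This value function is discontinuous.

# 5. Conclusions

For a moving target range, the accuracy of the monotone schemes considered here is controlled by the contact between the thresholds and the trajectories of extreme discharge. The bound $C\mu(\sqrt h)$ is attained for contacts of every finite order $k\ge2$, for all model parameters. When $y>y_0$, a sinusoidal threshold already gives the orders $1/4$ and $1/6$. By Proposition 5, extending the higher-order methods sought in [1] to moving ranges requires more than smoothness of the thresholds.

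Several questions remain. We have not shown that the order $1/2$ is attained for slowly moving thresholds, where it may be pessimistic. Propositions 3 and 4 do not cover semi-Lagrangian schemes with long time steps, or grids aligned with the extreme speeds. The exact order of the WENO scheme for a sinusoidal threshold is also undetermined, as is the effect of a volume-dependent residual inflow.
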